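\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Forecasting with Competing Agents:\\ The Limits of Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strategic agents who compete for a scarce treatment must forecast the threshold for receiving it. In the model of Sahoo and Wager, a normalized noise variance $\nu>1$ guarantees continuous best responses and a unique equilibrium, but convergence to that equilibrium is known only for $\nu>2$ and myopic agents. We determine how far this gap can be closed when agents see the last $m$ thresholds. No forecasting rule closes it: for every rule and every $1<\nu<1/(1-2^{-m})$, there is a three-type population whose threshold oscillates forever. We construct a rule that converges for all populations once $\nu>1+O(m^3 2^{-m})$, so the exponential rate is exact. We also analyze the two rules that Sahoo and Wager proposed for future study. The critical value of $\nu$ is exactly $1+1/m$ for the mean, and exactly $1+3/(m-1)$ for the least-squares trend when $m$ is even. For the best linear rule it is $1+\Theta(m^{-2})$.
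\end{abstract}

\section{Introduction}

When a treatment is rationed, an agent's incentive to improve their score depends on where they expect the cutoff to fall, and the cutoff depends on everyone's effort. \citet{SW} study policy learning under this feedback. They evaluate a selection criterion at the equilibrium threshold that it induces, and improve the criterion by local experiments in the manner of \citet{WX}. Both the objective and the experiments presuppose that the system reaches its equilibrium.

Their guarantees depend on the ratio $\nu=\alpha\sigma^2\sqrt{2\pi e}$, where $\sigma^2$ is the variance of the noise in reported covariates and $\alpha$ is the strong convexity constant of the agents' costs. If $\nu>1$, best responses are smooth and the equilibrium is unique. If $\nu>2$, agents who respond to the latest threshold converge to it. In their discussion, Sahoo and Wager suggest that continuity of best responses is the essential requirement. They also ask what happens when agents respond to the mean or the trend of several past thresholds.

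In this work, we ask how much noise convergence requires when agents use the last $m$ thresholds. We define the critical ratio of a forecasting rule as the value of $\nu$ above which every population converges from every initial history. Our results are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Forecast from the last $m$ thresholds & Critical ratio\\ \hline
Latest value, or any order statistic & $2$\\
Least-squares trend & $1+\frac{3}{m-1}$ ($m$ even), \ $1+\frac3m+O(m^{-2})$ ($m$ odd)\\
Mean & $1+\frac1m$\\
Best linear rule & between $1+\frac{\pi^2}{4(m+1)^2}$ and $1+\frac{\pi^2}{2m^2}$\\
Best rule of any kind & between $1+\frac{1}{2^m-1}$ and $1+\frac{256m^3}{2^m}$
\end{tabular}
\end{center}

Thus the constant $2$ cannot be lowered for myopic agents, and no rule with finite memory reaches the constant $1$. To guarantee convergence at $\nu=1+\varepsilon$, the mean needs about $1/\varepsilon$ past thresholds, the best linear rule needs $\Theta(\varepsilon^{-1/2})$, and the best rule needs $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$.

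Section \ref{sec:model} sets up the model and shows which threshold responses a population can produce. Section \ref{sec:mf} states the bounds above, and Section \ref{sec:finite} treats finite cohorts. Proofs are in the appendix.

\subsection{Related Work}

The effect of expectations on stability is a classical subject in the cobweb model. Adaptive expectations are stabilizing \citep{Ner}, as is averaging over the entire past \citep{Car,GP}. \citet{DV} study longer forecasting periods together with production lags, and \citet{EW} study moving-average iteration of linear maps. We seek the exact conditions under which a fixed window gives global convergence for a class of nonlinear, nonmonotone maps.

The closest mathematical work concerns delayed feedback control. \citet{DK} show that the best linear combination of $m$ past states stabilizes a fixed point \emph{locally} for slopes down to $-\cot^2(\pi/(2m+2))$; see also \citet{DHKKS}. Our lower bound for linear rules is their theorem combined with our construction of populations. Our upper bound shows that the same order $m^2$ is attainable globally. For unrestricted rules, we are not aware of an earlier version of either the exponential lower bound or the matching construction.

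Several of our tools are borrowed. Lemma \ref{lemm:crit} is a frequency criterion of the Popov type \citep{JL,ZF}, and the weights in Theorem \ref{theo:linear} come from an extremal polynomial of \citet{Fej}. For the mean, the convergence proof is closely related to potential arguments for aggregative games \citep{Kuk,DHZ}. The counting argument in Theorem \ref{theo:lower} resembles the proof that bisection is optimal \citep{Sik}. The rule in Theorem \ref{theo:upper} keeps time by reserving long runs as markers, an idea from synchronization codes \citep{Kau}.

\subsection{Motivating Example}

Suppose that a college publishes its last $m$ admission cutoffs. Each year a new cohort reads this record, forms a forecast, and decides how hard to prepare. A high forecast discourages students who expect to fall short, which lowers the realized cutoff. A low forecast draws them back in. If this reaction is strong, the cutoff can cycle.

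The range $1<\nu<2$ arises naturally here. The admissions experiment of \citet{SW} uses $\sigma=1.2$ and a quadratic cost coefficient of $0.1$ on the cheapest covariates, so $\alpha=0.2$ and $\nu\approx1.19$. At this noise level, a six-year mean converges for every population, whereas a five-year mean does not. A seventeen-year trend converges for every population, whereas a sixteen-year trend does not. No rule that uses only two years does.

\section{Model}
\label{sec:model}

We use the model of \citet{SW}, changing only the threshold to which agents respond.

\subsection{Agent Behavior}

Fix a unit vector $\beta\in\R^d$ and $q\in(0,1)$. The decision maker scores covariates $X$ by $\beta^TX$ and treats the top fraction $1-q$. We choose units so that $\sigma=1$, and write $\Phi$ and $\phi$ for the standard normal distribution function and density. Then $\nu=\alpha/\phi(1)$, and $\phi(1)=\max|\phi'|$.

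A population $F$ consists of types $i$ with masses $\mu_i$, raw covariates $Z_i$ in a compact convex set $\mathcal X$, and costs $c_i$. An agent of type $i$ who forecasts the threshold $y$ chooses
\[
x_i^*(y)=\operatorname*{argmax}_{x\in\mathcal X}\big\{-c_i(x-Z_i)+1-\Phi(y-\beta^Tx)\big\}
\]
and reports $x_i^*(y)+\epsilon$, where $\epsilon\sim N(0,I_d)$.

\begin{assumption}\label{as:cost}
Each $c_i:\R^d\to\R$ is $C^2$, with $\nabla c_i(0)=0$ and $\nabla^2c_i\succeq\alpha I_d$.
\end{assumption}

\begin{assumption}\label{as:types}
There are finitely many types, and all best responses are interior to $\mathcal X$.
\end{assumption}

These are Assumptions 1--3 of \citet{SW}. For $\nu>1$, let $\cF_\nu$ be the class of populations that satisfy them for some $\mathcal X$ with $\alpha=\nu\phi(1)$. The classes shrink as $\nu$ grows. Writing $\omega_i(y)=\beta^Tx_i^*(y)$, the realized threshold $T(y)$ solves
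\begin{equation}\label{eq:T}
\sum_i\mu_i\,\Phi\big(T(y)-\omega_i(y)\big)=q.
\end{equation}

\subsection{Properties of the Quantile Mapping}

The following bounds are implicit in the proofs of \citet{SW}.

\begin{lemm}\label{lemm:slope}
For $F\in\cF_\nu$, the map $T$ is bounded and $C^1$, and
\[
-\frac1{\nu-1}\le T'\le\frac1{\nu+1}.
\]
It has a unique fixed point $s^*$, and for $y\ne s^*$,
\begin{equation}\label{eq:bracket}
1-\frac1\nu\le\frac{s^*-y}{T(y)-y}\le1+\frac1\nu.
\end{equation}
\end{lemm}

Our lower bounds rest on a local converse. Every nonincreasing map that obeys the slope bound with some margin is produced exactly by a population.

\begin{prop}\label{prop:real}
Let $\nu>1$ and $0<L<1/(\nu-1)$. There is $\delta_0>0$ with the following property. For every $C^1$ function $\widetilde T:\R\to\R$ with $-L\le\widetilde T'\le0$ and $|\widetilde T(0)|\le\delta_0$, some three-type population in $\cF_\nu$ has $T=\widetilde T$ on $[-\delta_0,\delta_0]$.
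\end{prop}

\subsection{Dynamic Model}

A \emph{forecasting rule with memory $m$} is a function $f:\R^m\to\R$ that satisfies $f(s,\dots,s)=s$ and is continuous at each constant history. It may be nonlinear, and discontinuous elsewhere. From an initial history $S_{1-m},\dots,S_0$, the thresholds evolve by
\begin{equation}\label{eq:dyn}
y_t=f(S_{t-1},\dots,S_{t-m}),\qquad S_t=T(y_t),\qquad t=1,2,\dots
\end{equation}
The case $m=1$ is the myopic model.

\begin{defi}[Critical Ratio]
A rule $f$ is \emph{stable at $\nu$} if $S_t\to s^*$ for every $F\in\cF_\nu$ and every initial history. Its \emph{critical ratio} is $\nu(f)=\inf\{\nu>1: f\text{ is stable at }\nu\}$.
\end{defi}

Since the classes are nested, $f$ is stable at every $\nu>\nu(f)$. All our bounds hold for every choice of $d$, $\beta$ and $q$.

\section{Mean-Field Results}
\label{sec:mf}

We begin with a lower bound that applies to all rules.

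\begin{theo}\label{theo:lower}
Every rule $f$ with memory $m$ has $\nu(f)\ge1+1/(2^m-1)$. More precisely, for each $\nu>1$ below this bound, there are a three-type population in $\cF_\nu$ and values $s_-<s^*<s_+$ such that every trajectory started in $\{s_-,s_+\}^m$ takes only the values $s_-$ and $s_+$, each infinitely often.
\end{theo}

The population in the proof is designed so that each threshold reveals only whether the preceding forecast was too high or too low. The rule can then make at most $2^m$ distinct forecasts, and we place the equilibrium in a gap between them.

It is not clear that a rule can make use of all these bits. Bisection requires knowledge of earlier queries, but a cohort sees neither the forecasts of its predecessors nor a clock. The next result shows that this costs only $O(\log m)$ periods of memory.

\begin{theo}\label{theo:upper}
For every $m$, there is a rule $f$ with memory $m$ and $\nu(f)\le1+256m^3 2^{-m}$.
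\end{theo}

The rule treats a long run of equal thresholds as the signal to start a search. It biases the search slightly, so that no population can produce a misleading signal. Appendix \ref{sec:alg} gives the details.

We next turn to rules that agents might plausibly use. A \emph{linear rule} has the form $y_t=\sum_{j=1}^ma_jS_{t-j}$ with $\sum_ja_j=1$. The mean has $a_j=1/m$. For $m\ge2$, the trend rule fits a least-squares line to the window and extends it by one period, which gives
\[
a_j=\frac{2(2m+1-3j)}{m(m-1)}.
\]

\begin{theo}\label{theo:standard}
\begin{enumerate}
\item[(a)] Every rule that always returns one of its arguments has $\nu(f)=2$.
\item[(b)] The mean has $\nu(f)=1+1/m$.
\item[(c)] The trend has $\nu(f)\le1+3/(m-1)$, with equality for even $m$. For odd $m$, it has $\nu(f)=1+3/m+O(m^{-2})$.
\end{enumerate}
\end{theo}

So the median of an odd number of thresholds is no better than myopia, however long the window. Extrapolating the last two thresholds doubles the noise variance that is needed.

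Instability does not depend on unusual costs. For a single type with cost $\alpha\|x\|^2/2$ and $q=\Phi(1)$, formula \eqref{eq:omega} below gives $T'(s^*)=-1/(\nu-1)$. Under the mean, the eigenvalues of the linearized dynamics then have a product of modulus $1/(m(\nu-1))$, which exceeds one whenever $\nu<1+1/m$.

Unequal weights improve on the mean by a factor of order $m$, and no linear rule does better.

\begin{theo}\label{theo:linear}
Every linear rule with memory $m$ has $\nu(f)\ge1+\tan^2\frac{\pi}{2m+2}$. There is a linear rule with nonnegative weights and $\nu(f)\le1+\frac{\pi^2}{2m^2}$.
\end{theo}

\section{Finite-Sample Approximation}
\label{sec:finite}

Now suppose that $n$ agents are drawn independently from $F$ in each period. They respond to $f(\hat S_{t-1},\dots,\hat S_{t-m})$, and $\hat S_t$ is the empirical $q$-quantile of their scores. Let $M_\varepsilon>0$ be the concentration constant of Lemma \ref{lemm:conc}, and let $D=\sup_y|T(y)-s^*|$.

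\begin{theo}\label{theo:finite}
\begin{enumerate}
\item[(a)] Let $f$ be the mean, the trend, or the rule of Theorem \ref{theo:linear}, and let $\nu$ exceed the stated upper bound on $\nu(f)$. There are $C<\infty$ and $\kappa\in(0,1)$, depending only on $f$ and $\nu$, such that for all $F\in\cF_\nu$, all initial histories, $\varepsilon>0$, $k\ge0$ and $t\ge k+m$,
\[
P\big(|\hat S_t-s^*|>C(\kappa^kD+\varepsilon)\big)\le4(k+m)e^{-2nM_\varepsilon^2}.
\]
\item[(b)] Let $f$ be continuous and $1<\nu<1+1/(2^m-1)$, or let $f$ be the mean and $1<\nu<1+1/m$. There are $F\in\cF_\nu$, $\varepsilon>0$, and a nonempty open set of initial histories from which, for all $n$ and $t$,
\[
P\Big(\min_{1\le k\le t}|\hat S_k-s^*|\ge\varepsilon\Big)\ge1-4te^{-2nM_\varepsilon^2}.
\]
\end{enumerate}
\end{theo}

In case (a), $\hat S_{t_n}\to s^*$ in probability for every sequence $t_n\to\infty$. This extends Corollary 5 of \citet{SW} to $\nu<2$ for long enough windows, and removes its restriction on the growth of $t_n$. In case (b), the threshold avoids a fixed neighborhood of the equilibrium for a time exponential in $n$.

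\section{Discussion}

Smooth best responses and a unique equilibrium do not suffice for convergence when forecasts come from a finite public record. The extra noise that is needed decays like $m^{-1}$ for the mean and the trend, like $m^{-2}$ for the best linear rule, and exponentially for the best rule.

The lower bounds use the fact that earlier forecasts are not recorded. A decision maker whose guidance is believed can avoid them by publishing $y_{t+1}=y_t+(1-1/\nu)(S_t-y_t)$. By Lemma \ref{lemm:slope}, this adaptive rule is a contraction for every $\nu>1$.

Our results are worst-case statements. The oscillations that we construct do not shrink with $n$, but they may be small. The rule in Theorem \ref{theo:upper} tests for exact equality, so it serves to show that Theorem \ref{theo:lower} is nearly tight and is not meant for finite cohorts. Three gaps remain in the value of $\nu(f)-1$: a factor of order $m^3$ for the best rule, an asymptotic factor of two for the best linear rule, and a lower-order term for the trend with odd $m$. We also leave open populations in which different types use different rules.

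\begin{thebibliography}{99}
\bibitem[Carlson(1968)]{Car} J. A. Carlson. An invariably stable cobweb model. \emph{Review of Economic Studies}, 35, 1968.
\bibitem[Dmitrishin and Khamitova(2013)]{DK} D. Dmitrishin and A. Khamitova. Methods of harmonic analysis in nonlinear dynamics. \emph{Comptes Rendus Math\'ematique}, 351:367--370, 2013. See also arXiv:1303.6321.
\bibitem[Dmitrishin et~al.(2018)]{DHKKS} D. Dmitrishin, P. Hagelstein, A. Khamitova, A. Korenovskyi, and A. Stokolos. Fej\'er polynomials and control of nonlinear discrete systems. arXiv:1804.04537, 2018.
\bibitem[Dubey et~al.(2006)]{DHZ} P. Dubey, O. Haimanko, and A. Zapechelnyuk. Strategic complements and substitutes, and potential games. \emph{Games and Economic Behavior}, 54, 2006.
\bibitem[Dufresne and V\'azquez-Abad(2013)]{DV} D. Dufresne and F. V\'azquez-Abad. Cobweb theorems with production lags and price forecasting. \emph{Economics E-Journal}, 7, 2013.
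\bibitem[Epperlein and Wirth(2026)]{EW} J. Epperlein and F. Wirth. Moving-average iteration of linear maps. arXiv:2609.21442, 2026.
\bibitem[Fej\'er(1916)]{Fej} L. Fej\'er. \"Uber trigonometrische Polynome. \emph{Journal f\"ur die reine und angewandte Mathematik}, 146:53--82, 1916.
\bibitem[Gaffney and Pearce(2004)]{GP} J. M. Gaffney and C. E. M. Pearce. Memory, market stability and the nonlinear cobweb theorem. \emph{ANZIAM Journal}, 45:547--555, 2004.
\bibitem[Jury and Lee(1964)]{JL} E. I. Jury and B. W. Lee. On the stability of a certain class of nonlinear sampled-data systems. \emph{IEEE Transactions on Automatic Control}, 9, 1964.
\bibitem[Kautz(1965)]{Kau} W. H. Kautz. Fibonacci codes for synchronization control. \emph{IEEE Transactions on Information Theory}, 11, 1965.
\bibitem[Kukushkin(2004)]{Kuk} N. S. Kukushkin. Best response dynamics in finite games with additive aggregation. \emph{Games and Economic Behavior}, 48, 2004.
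\bibitem[Nerlove(1958)]{Ner} M. Nerlove. Adaptive expectations and cobweb phenomena. \emph{Quarterly Journal of Economics}, 72, 1958.
\bibitem[Sahoo and Wager(2022)]{SW} R. Sahoo and S. Wager. Policy learning with competing agents. arXiv:2204.01884, 2022.
\bibitem[Sikorski(1982)]{Sik} K. Sikorski. Bisection is optimal. \emph{Numerische Mathematik}, 40, 1982.
\bibitem[Wager and Xu(2021)]{WX} S. Wager and K. Xu. Experimenting in equilibrium. \emph{Management Science}, 67, 2021.
\bibitem[Zames and Falb(1968)]{ZF} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM Journal on Control}, 6, 1968.
\end{thebibliography}

\appendix

\section{Algorithm}
\label{sec:alg}

We define the rule of Theorem \ref{theo:upper} when $L:=2^m/(256m^3)>1$. Set
\[
\nu=1+\frac1L,\qquad r=\lceil\log_2m\rceil+2,\qquad N=m-2r,\qquad w_j=\frac1{1-2^{j-r}}\quad(1\le j<r).
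\]
Then $4m\le2^r<8m$, so $2^N>2^m/(64m^2)=4mL$ and $N\ge1$. Also $1<w_j\le2=w_{r-1}$.

A \emph{marker} is a string of $r$ consecutive equal thresholds, and its \emph{anchor} is their common value. If the window $S_{t-m},\dots,S_{t-1}$ contains no marker, the forecast $y_t$ is the largest entry of the window.

Otherwise, let the last marker in the window end at time $t_0$ with anchor $\bar s$. Put $k=t-t_0$, so that $1\le k\le N+r+1$. If $k\ge2$, then $S_{t_0+1}\ne\bar s$, and we define the coordinate
\[
\chi(y)=\log\frac{y-\bar s}{S_{t_0+1}-\bar s},
\]
with $\chi(y)=-\infty$ when the ratio is not positive. The forecast is given by step $k$ of the following procedure.

\begin{itemize}
\item \emph{Step $1$.} Forecast $\bar s$, and set $I=[\log(1-1/\nu),\log(1+1/\nu)]$.
\item \emph{Steps $2,\dots,N+1$ (search).} Let $x$ be the latest threshold, and let $j<r$ be the length of the current run of thresholds equal to $x$. With $I=[\ell_-,\ell_+]$, put
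\[
J=\big[\ell_+-\tfrac12w_j|I|,\ \ell_-+\tfrac12w_j|I|\big]\subset I.
\]
Forecast the $y$ for which $\chi(y)$ is the point of $J$ nearest to $\chi(x)$. Given the next threshold $x'$, replace $I$ by $[\ell_-,\chi(y)]$, $\{\chi(y)\}$ or $[\chi(y),\ell_+]$, according as $\chi(x')$ is less than, equal to or greater than $\chi(y)$.
\item \emph{Steps $N+2,\dots,N+r+1$.} Forecast the $\hat y$ for which $\chi(\hat y)$ is the midpoint of $I$.
\end{itemize}

The steps before step $k$ can be replayed from $S_{t_0},\dots,S_{t-1}$, so $y_t$ is a function of the window. It differs from some entry of the window by at most twice the range of the window. Hence it is a forecasting rule.

\section{Standard Results}

\begin{lemm}[\citealp{DK}]\label{lemm:DK}
Let $a(z)=\sum_{j=1}^ma_jz^j$ have real coefficients and $a(1)=1$. There is $\theta$ such that $a(e^{i\theta})$ is real and at most $-\tan^2\frac{\pi}{2m+2}$.
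\end{lemm}

\begin{lemm}[Herglotz representation]\label{lemm:herg}
Let $h$ be analytic in the open unit disc, with $\Re h>0$ and $h(0)=1$. There is a probability measure $\varrho$ on the unit circle with $\Re h(w)=\int\frac{1-|w|^2}{|\zeta-w|^2}\,d\varrho(\zeta)$ and $\varrho(\{1\})=\lim_{w\uparrow1}\frac12(1-w)\Re h(w)$.
\end{lemm}

\begin{lemm}[\citealp{SW}, Lemma 3]\label{lemm:conc}
For $F\in\cF_\nu$ and $\varepsilon>0$, there is $M_\varepsilon>0$ such that, for all $y$ and $n$, the empirical $q$-quantile of the scores of $n$ agents responding to $y$ differs from $T(y)$ by $\varepsilon$ or more with probability at most $4e^{-2nM_\varepsilon^2}$.
\end{lemm}

\section{Proofs of Agent Results}

\subsection{Proof of Lemma \ref{lemm:slope}}

Since $\alpha>\max|\phi'|$, each agent's objective is strongly concave on $\R^d$. The best response is therefore the unique solution of
\begin{equation}\label{eq:foc}
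\nabla c_i(x-Z_i)=\phi(y-\beta^Tx)\,\beta.
\end{equation}
By the implicit function theorem, $\omega_i$ is $C^1$ and
\begin{equation}\label{eq:omega}
\omega_i'=\frac{k_i}{1+k_i},\qquad k_i=\phi'(y-\omega_i)\,\beta^T(\nabla^2c_i)^{-1}\beta\in\Big[-\frac1\nu,\frac1\nu\Big].
\end{equation}
Differentiating \eqref{eq:T} shows that $T'$ is an average of the $\omega_i'$ with weights proportional to $\mu_i\phi(T-\omega_i)$. This gives the slope bounds. The map $T$ is bounded because the $\omega_i$ are. Finally, $y-T(y)$ has derivative in $[\frac{\nu}{\nu+1},\frac{\nu}{\nu-1}]$, which gives the unique fixed point and \eqref{eq:bracket}. \qed

\subsection{Proof of Proposition \ref{prop:real}}

We fix two background types, solve for the response that the remaining type must have, and then find a cost that produces it. Choose $L'$ with $L<L'<1/(\nu-1)$.

\paragraph{Background types.}
Let $M$ be large, $u_2=-M$ and $u_3=2M$. For $i=2,3$, take $c_i(x)=\alpha\|x\|^2/2$ and $Z_i=-(u_i+\phi(u_i)/\alpha)\beta$. By \eqref{eq:foc}, $\omega_i(0)=-u_i$. Let $\mu_1=\frac12\min(q,1-q)$, and define $\mu_2,\mu_3$ by
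\[
\mu_1+\mu_2+\mu_3=1,\qquad \mu_1\Phi(1)+\mu_2\Phi(-M)+\mu_3\Phi(2M)=q.
\]
Both have positive limits as $M\to\infty$. Put $B(s,y)=\sum_{i=2,3}\mu_i\Phi(s-\omega_i(y))$. At the origin, $\partial_sB$ is positive and tends to $0$ as $M\to\infty$. By \eqref{eq:omega}, $-\partial_yB(0,0)\sim\mu_2M\phi(M)^2/\alpha$, which is also positive and tends to $0$.

Near the origin, define
\[
U(s,y)=\Phi^{-1}\Big(\frac{q-B(s,y)}{\mu_1}\Big),\qquad A_1=\frac{\partial_sB}{\mu_1\phi(U)},\qquad A_2=\frac{-\partial_yB}{\mu_1\phi(U)}.
\]
Then $U(0,0)=1$. Fix $M$ so large that the masses are positive and that
\begin{equation}\label{eq:A}
A_1>0,\qquad A_2>0,\qquad (1+A_1)L+A_2<L'
\end{equation}
at the origin. By continuity, \eqref{eq:A} holds in a neighborhood of the origin.

\paragraph{The required response.}
For $|y|\le\delta_0$ we have $|\widetilde T(y)|\le(1+L)\delta_0$. So for small $\delta_0$, we can define
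\[
\omega(y)=\widetilde T(y)-U(\widetilde T(y),y),\qquad u(y)=y-\omega(y),\qquad |y|\le\delta_0.
\]
If type $1$ has expected score $\omega(y)$, then $\widetilde T(y)$ solves \eqref{eq:T}. Differentiating and using \eqref{eq:A} gives $\omega'=(1+A_1)\widetilde T'-A_2\in(-L',0)$.

As $\delta_0\to0$, we have $u(y)\to1$ uniformly in $y$ and $\widetilde T$. Since $1+1/L'>\nu$, we can fix $\delta_0$, independently of $\widetilde T$, so that $u\phi(u)(1+1/L')>\nu\phi(1)=\alpha$ throughout $[-\delta_0,\delta_0]$.

\paragraph{The cost.}
Let $e(y)=\omega(y)-z_1$, where $z_1$ is chosen so that $e(\delta_0)=\phi(u(\delta_0))/(2\alpha)$. Since $e'<0$, the equation $\gamma(e(y))=\phi(u(y))$ defines a $C^1$ function $\gamma$ on $[e(\delta_0),e(-\delta_0)]$. Its derivative is
\[
\gamma'(e(y))=\frac{-u\phi(u)(1-\omega')}{\omega'}=u\phi(u)\Big(1+\frac1{|\omega'|}\Big)>\alpha.
\]
The chord from the origin to the left endpoint of its graph has slope $2\alpha$. So $\gamma$ extends to a $C^1$ function on $\R$ with $\gamma(0)=0$ and $\gamma'\ge\alpha$. Set
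\[
Z_1=z_1\beta,\qquad c_1(x)=\int_0^{\beta^Tx}\gamma(v)\,dv+\frac\alpha2\big\|x-(\beta^Tx)\beta\big\|^2.
\]
This cost satisfies Assumption \ref{as:cost}, and $x=Z_1+e(y)\beta$ solves \eqref{eq:foc}. Every solution of \eqref{eq:foc} lies within $\phi(0)/\alpha$ of $Z_i$, so Assumption \ref{as:types} holds when $\mathcal X$ is a large ball. Hence $\omega_1=\omega$ and $T=\widetilde T$ on $[-\delta_0,\delta_0]$. \qed

\section{Proofs of Mean-Field Results}

We first give two obstructions to stability and one sufficient condition. For a linear rule, write $a(z)=\sum_ja_jz^j$.

\begin{lemm}\label{lemm:gap}
Suppose that for every $\delta>0$, the set $f(\{0,\delta\}^m)$ misses an open subinterval of $(0,\delta)$ of length $\Delta\delta$. Then the two-valued oscillation described in Theorem \ref{theo:lower} occurs for every $1<\nu<1+\Delta$. In particular, $\nu(f)\ge1+\Delta$.
\end{lemm}

\begin{proof}
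Choose $L$ with $1/\Delta<L<1/(\nu-1)$, and take $\delta_0$ from Proposition \ref{prop:real}. Since $f$ is continuous at $0$, there is $\delta\in(0,\delta_0)$ such that $A=f(\{0,\delta\}^m)\subset(-\delta_0,\delta_0)$. Let $(y_-,y_+)\subset(0,\delta)$ be an interval of length $\Delta\delta>\delta/L$ that misses $A$.

There is a $C^1$ function $\widetilde T$ with slopes in $[-L,0]$ that equals $\delta$ on a neighborhood of $(-\infty,y_-]$ and $0$ on a neighborhood of $[y_+,\infty)$. Realize it by a population. Then $s^*\in(y_-,y_+)$ and $T(A)\subset\{0,\delta\}$, so the set of windows $\{0,\delta\}^m$ is invariant. No trajectory in this set is eventually constant, because $T(0)=\delta$ and $T(\delta)=0$.
\end{proof}

\begin{lemm}\label{lemm:freq}
If a linear rule has $a(e^{i\theta})=-\Delta<0$ for some $\theta$, then $\nu(f)\ge1+\Delta$.
\end{lemm}

\begin{proof}
For $1<\nu<1+\Delta$, Proposition \ref{prop:real} gives a population with $T(y)=-y/\Delta$ near $s^*=0$. The sequence $S_t=\varepsilon\cos\theta t$ has forecasts $y_t=-\Delta S_t$. So it solves \eqref{eq:dyn} for small $\varepsilon>0$, and it does not tend to $0$.
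\end{proof}

Let $\xi_t=(S_t-s^*,\dots,S_{t-m+1}-s^*)$ denote the centered window.

\begin{lemm}\label{lemm:crit}
Consider a linear rule. Let $K>1$ and $p(z)=1+(K-1)a(z)$. Suppose that for some $\lambda\in[0,1]$,
\begin{equation}\label{eq:crit}
\Re\big[(1-\lambda z)p(z)\big]\ge\frac{|p(z)|^2}{2K}\,\Re(1-\lambda z)\qquad\text{for all }|z|=1.
\end{equation}
Then for every $\nu>K/(K-1)$, there are $C<\infty$ and $\kappa<1$ such that $\|\xi_t\|\le C\kappa^t\|\xi_0\|$ for all $F\in\cF_\nu$ and all initial histories.
\end{lemm}

\begin{proof}
Translate so that $s^*=0$. Constants below do not depend on $F$ or on the initial history. Note that $|S_t|\le C\|\xi_{t-1}\|$, since $T$ is Lipschitz.

As $1/(\nu-1)<K-1$, the map $\Psi(y)=T(y)+(K-1)y$ has derivative bounded above and below by positive constants. Define
\[
h(v)=\frac v{2K}-T(\Psi^{-1}(v)),\qquad\text{so that}\qquad h'=\frac1{2K}-\frac{T'}{T'+K-1}.
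\]
The last fraction is increasing in $T'$ and equals $1/(2K)$ at $T'=\frac{K-1}{2K-1}$. This value exceeds $1/(\nu+1)$. Hence $\eta\le h'\le C$ for a constant $\eta>0$. The function $H(v)=\int_0^vh$ is therefore $\eta$-strongly convex, and $0\le H(\lambda v)\le H(v)\le Cv^2$.

For $t\ge1$, put $v_t=\Psi(y_t)=\sum_{j=0}^mp_jS_{t-j}$, where $p_j$ are the coefficients of $p$. For $t\ge2$, put
\[
d_t=v_t-\lambda v_{t-1},\qquad Q_t=\Big(S_t-\frac{v_t}{2K}\Big)d_t=-h(v_t)d_t.
\]
Strong convexity at $v_t$ gives $H(v_{t-1})\ge H(\lambda v_{t-1})\ge H(v_t)+Q_t+\frac\eta2d_t^2$. Summing,
\begin{equation}\label{eq:sum}
\sum_{t=2}^NQ_t+\frac\eta2\sum_{t=2}^Nd_t^2\le H(v_1)\le C\|\xi_0\|^2.
\end{equation}

Each $Q_t$ is the same quadratic form in $S_{t-m-1},\dots,S_t$. Let $\widetilde Q_t$, $t\in\mathbb Z$, be this form evaluated on the sequence that equals $S$ on $[1-m,N]$ and vanishes elsewhere. With $z=e^{i\theta}$, Parseval's identity and \eqref{eq:crit} give
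\[
\sum_{t\in\mathbb Z}\widetilde Q_t=\frac1{2\pi}\int_0^{2\pi}\Re\Big[\Big(1-\frac{\overline{p(z)}}{2K}\Big)(1-\lambda z)p(z)\Big]\,\Big|\sum_{t=1-m}^NS_tz^t\Big|^2d\theta\ge0.
\]
We have $\widetilde Q_t=Q_t$ for $2\le t\le N$. At most $2m+2$ other terms are nonzero, and each is bounded in absolute value by $CE_N$, where $E_N=\|\xi_0\|^2+\|\xi_{N-1}\|^2$. So \eqref{eq:sum} yields $\sum_{t=2}^Nd_t^2\le CE_N$.

If $\lambda<1$, it follows that $\sum_{t=1}^Nv_t^2\le CE_N$, and we have $|S_t|\le C|v_t|$. If $\lambda=1$, then $|S_t-S_{t-1}|\le C|d_t|$ for $t\ge2$. Moreover, \eqref{eq:bracket} and $a(1)=1$ give, for $t\ge1$,
\[
|S_t|\le C|y_t|\le C|S_t-y_t|\le C\sum_{j=0}^{m-1}|S_{t-j}-S_{t-j-1}|.
\]
In both cases, $\sum_{t=0}^N\|\xi_t\|^2\le CE_N$.

Since $T$ is bounded, $E_N$ is bounded in $N$. So the series converges and $\xi_N\to0$. Letting $N\to\infty$ gives $\sum_{t\ge0}\|\xi_t\|^2\le C\|\xi_0\|^2$. The same bound holds from every starting time. The tails $\Sigma_t=\sum_{k\ge t}\|\xi_k\|^2$ therefore satisfy $\Sigma_{t+1}\le(1-1/C)\Sigma_t$, which proves the claim.
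\end{proof}

On the unit circle, $\Re(1-z)=|1-z|^2/2$. So for $\lambda=1$, condition \eqref{eq:crit} reads
\begin{equation}\label{eq:popov}
\Re g(z)\ge\frac{|g(z)|^2}{4K},\qquad g(z)=(1-z)p(z).
\end{equation}

\subsection{Proof of Theorem \ref{theo:lower}}

The set $f(\{0,\delta\}^m)$ has at most $2^m$ elements, two of which are $0$ and $\delta$. It therefore divides $(0,\delta)$ into at most $2^m-1$ intervals. Apply Lemma \ref{lemm:gap} with $\Delta=1/(2^m-1)$. \qed

\subsection{Proof of Theorem \ref{theo:upper}}

If $256m^32^{-m}\ge1$, the myopic rule suffices, because $T$ is a contraction for $\nu>2$. Otherwise, we show that the rule of Appendix \ref{sec:alg} is stable at $\nu=1+1/L$. By Lemma \ref{lemm:slope}, $T$ is $L$-Lipschitz and $T'\le1/2$.

\paragraph{Each marker is followed by a better one.}
Suppose that a marker with anchor $\bar s$ ends at a time $t_0\ge0$. We claim that the next marker ends by time $t_0+N+r+1$, and that its anchor is within $|\bar s-s^*|/2$ of $s^*$. If $\bar s=s^*$, this happens at time $t_0+1$. So assume that $\bar s\ne s^*$.

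Until a new marker ends, the old one remains in the window and the forecasts follow the procedure. By \eqref{eq:bracket}, the initial interval $I$ contains $\chi(s^*)$. Since $T(y)-y$ has the sign of $s^*-y$, the difference $\chi(x')-\chi(y)$ at a search step has the sign of $\chi(s^*)-\chi(y)$. So $I$ always contains $\chi(s^*)$.

We track the quantity $w_j|I|$, where $j$ is the current run length. A search step has three possible outcomes.
\begin{enumerate}
\item $x'\ne x$. The run length becomes $1$. Since $\chi(y)\in J$, the new interval has length at most $w_j|I|/2$. So $w_j|I|$ is multiplied by at most $w_1/2$.
\item $x'=x$ and $\chi(x)\in J$. Then $y=x$, so $x=s^*$ and $I$ becomes a point. If this step completes a marker, its anchor is $s^*$ and the claim holds.
\item $x'=x$ and $\chi(x)\notin J$. Then $\chi(y)$ is an endpoint of $J$, and $\chi(s^*)$ lies strictly beyond it. This is impossible when $j=r-1$, since then $J=I$. So no marker is completed. The new interval has length $(1-w_j/2)|I|$. Since $w_{j+1}(1-w_j/2)=w_j/2$, the quantity $w_j|I|$ is halved.
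\end{enumerate}
Initially, $j=1$ and $|I|=\log(2L+1)\le m$. Also $w_1^{N+1}\le(1-\frac1{2m})^{-m}\le2$. So if the search ends without completing a marker, then
\[
|I|\le w_1^{N+1}2^{-N}m\le\frac{2m}{4mL}=\frac1{2L}.
\]
Using $|e^v-1|\le2|v|$ for $|v|\le1$, we obtain
\[
|\hat y-s^*|=\big|e^{\chi(\hat y)-\chi(s^*)}-1\big|\,|\bar s-s^*|\le\frac{|\bar s-s^*|}{2L}.
\]
Each remaining step produces the threshold $T(\hat y)$. So a marker with this anchor ends within $r$ steps, and $|T(\hat y)-s^*|\le|\bar s-s^*|/2$. This proves the claim.

Between the two markers, every forecast lies within $2|T(\bar s)-\bar s|\le2(L+1)|\bar s-s^*|$ of $\bar s$. Iterating the claim therefore gives $y_t\to s^*$ and $S_t\to s^*$.

\paragraph{Trajectories without markers.}
Suppose that no marker ends at any time $t\ge0$. For $t>m$, the forecast $y_t$ is then the maximum of the window. Translate so that $s^*=0$. We have $T(y)\le y/2$ for $y\ge0$, and $T(y)\ge y/2$ for $y\le0$.

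If $y_t\ge0$ for all $t>m$, then $y_t$ is nonincreasing and $y_{t+m}\le y_t/2$, so $y_t\to0$.

If instead $y_t<0$ for some $t>m$, then $S_t\ge y_t/2>y_t$, so $y_{t+1}=S_t$. Were $S_t\ge0$, we would have $T(S_t)\le S_t$, and $S_t$ would remain the maximum for $m$ periods. The thresholds $S_{t+1},\dots,S_{t+m}$ would then be equal and contain a marker. Hence $y_{t+1}\in[y_t/2,0)$, and $y_t\to0$ by induction. In both cases, $S_t\to0$. \qed

\subsection{Proof of Theorem \ref{theo:standard}}

\paragraph{Part (a).}
Lemma \ref{lemm:gap} applies with $\Delta=1$. For $\nu>2$, convergence follows from $|S_t-s^*|\le(\nu-1)^{-1}\max_{1\le j\le m}|S_{t-j}-s^*|$.

\paragraph{Part (b).}
On $\{0,\delta\}^m$ the mean is a multiple of $\delta/m$, so Lemma \ref{lemm:gap} applies with $\Delta=1/m$. For the upper bound, take $K=m+1$. Then $g(z)=1-z^{m+1}$, so $\Re g=|g|^2/2$ and \eqref{eq:popov} holds.

\paragraph{Part (c), upper bound.}
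Take $K=(m+2)/3$, so that $K/(K-1)=1+3/(m-1)$. Let $W=\frac{3m}2g$. Condition \eqref{eq:popov} becomes $2m(m+2)\Re W\ge|W|^2$. Comparing coefficients,
\[
W(z)=\frac{m+2}2\,(z-z^{m+1})-3\Big(\sum_{j=1}^mz^j-\frac m2(1+z^{m+1})\Big).
\]
Write $z=e^{2i\psi}$. By continuity, we may assume that $\sin2\psi\ne0$. Put
\[
c=\cos(m+1)\psi,\qquad X=(m+2)\sin m\psi,\qquad G=\frac{\sin m\psi}{\sin\psi}-mc.
\]
Then $W=-iXe^{i(m+2)\psi}-3Ge^{i(m+1)\psi}$. Hence
\[
|W|^2=X^2+9G^2-6XG\sin\psi,\qquad \Re W=P+Q,
\]
where $P=\sin m\psi\,\sin(m+2)\psi=\cos^2\psi-c^2$ and $Q=(m+1)P-3Gc$. The identity $\sin(m+2)\psi=\sin m\psi+2c\sin\psi$ gives
\[
m(m+2)P=X^2-2XG\sin\psi.
\]

We next write $Q$ as a sum of squares. Let $e_j=\cos\psi\,\cos(m-2j)\psi$ for $0\le j\le m$. The formula $\sum_j\cos(m-2j)\psi=\sin((m+1)\psi)/\sin\psi$, applied at $\psi$ and at $2\psi$, gives
\[
\sum_je_j=G+(m+1)c,\qquad 2\sum_je_j^2=(m+1)\cos^2\psi+c\big(G+(m+1)c\big).
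\]
Therefore $\sum_j(e_j-c)=G$ and $2\sum_j(e_j-c)^2=Q$. By the Cauchy--Schwarz inequality, $Q\ge2G^2/(m+1)$. Combining these facts,
\begin{align*}
2m(m+2)\Re W-|W|^2&=(X+G\sin\psi)^2+2m(m+2)Q-(9+\sin^2\psi)G^2\\
&\ge\Big(\frac{4m(m+2)}{m+1}-10\Big)G^2.
\end{align*}
This is nonnegative for $m\ge2$, so Lemma \ref{lemm:crit} applies.

\paragraph{Part (c), lower bound.}
For even $m$, pairing consecutive terms gives $a(-1)=-3/(m-1)$, and Lemma \ref{lemm:freq} applies. For odd $m$, we use
\[
(1-z)a(z)=\frac{4z+2z^{m+1}}m-\frac6{m(m-1)}\sum_{j=2}^mz^j.
\]
At $z=-e^{i\theta/(m+1)}$, this gives $ma(z)=-2+e^{i\theta}+O(1/m)$, uniformly for $\theta\in[\pi/2,3\pi/2]$. For large $m$, the imaginary part changes sign on this interval. At a zero, $\sin\theta=O(1/m)$, so $a(z)=-3/m+O(m^{-2})$. Lemma \ref{lemm:freq} completes the proof. \qed

\subsection{Proof of Theorem \ref{theo:linear}}

The lower bound follows from Lemmas \ref{lemm:DK} and \ref{lemm:freq}.

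\paragraph{The weights.}
Let $\lambda=\cos\frac\pi{m+2}$ and $K_0=1/(1-\lambda)$. Put $b_j=\sin\frac{(j+1)\pi}{m+2}$ for $0\le j\le m$, and $b_j=0$ otherwise. Define
\[
R_k=\frac{\sum_jb_jb_{j+k}}{\sum_jb_j^2},\qquad \bar p(z)=K_0\sum_{k=0}^m(R_k-R_{k+1})z^k,\qquad p(z)=\bar p(\lambda z),\qquad K=p(1).
\]
Since $b_{j-1}+b_{j+1}=2\lambda b_j$ for $0\le j\le m$, we have $R_1=\lambda$. Thus $\bar p(0)=1$ and $\bar p(1)=K_0$.

The sequence $b$ is a positive combination of indicators of concentric intervals. The overlap of two such intervals cannot increase as one is shifted away from the other. So $R_k$ is nonincreasing for $k\ge0$, and $p$ has nonnegative coefficients.

By the Cauchy--Schwarz inequality, $1+2\sum_{k\ge1}R_k=(\sum_jb_j)^2/\sum_jb_j^2\le m+1$. Summation by parts then gives
\[
K=K_0-\sum_{k=1}^mR_k\lambda^{k-1}\ge K_0-\frac m2.
\]
Since $K_0\ge2(m+2)^2/\pi^2\ge m$, we conclude that $K\ge K_0/2$ and $K-1\ge2m^2/\pi^2$. Our rule is $a=(p-1)/(K-1)$. It remains to verify \eqref{eq:crit}.

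\paragraph{The frequency condition.}
Let $g_0(z)=(1-z)\bar p(z)$. Comparing Fourier coefficients on $|z|=1$,
\[
\Re g_0(z)=\frac{K_0}2|1-z|^2\sum_{k\in\mathbb Z}R_kz^k=\frac{K_0}2|1-z|^2\,\frac{|\sum_jb_jz^j|^2}{\sum_jb_j^2}\ge0.
\]
As $g_0(0)=1$, the minimum principle gives $\Re g_0>0$ in the open disc. Apply Lemma \ref{lemm:herg} to $1/g_0$. The atom at $1$ has mass $1/(2K_0)=(1-\lambda)/2$, and the remaining mass is $(1+\lambda)/2$. For $|w|=\lambda$, the Poisson kernel is at least $(1-\lambda)/(1+\lambda)$. Therefore
\[
\Re\frac1{g_0(w)}\ge\frac{1-\lambda}2\Big(\frac{1-\lambda^2}{|1-w|^2}+1\Big)=\frac{\Re(1-w)}{K_0|1-w|^2}.
\]
Multiplying by $|g_0(w)|^2$ and setting $w=\lambda z$ yields
\[
\Re\big[(1-\lambda z)p(z)\big]\ge\frac{|p(z)|^2}{K_0}\Re(1-\lambda z).
\]
This implies \eqref{eq:crit}, because $K_0\le2K$. By Lemma \ref{lemm:crit}, $\nu(f)\le1+1/(K-1)\le1+\pi^2/(2m^2)$. \qed

\section{Proofs of Finite-Sample Approximation Results}

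\subsection{Proof of Theorem \ref{theo:finite}}

Let $\eta_t=\hat S_t-T(f(\hat S_{t-1},\dots,\hat S_{t-m}))$ be the sampling error. Each cohort is independent of the past, so Lemma \ref{lemm:conc} gives $P(|\eta_t|\ge\varepsilon)\le4e^{-2nM_\varepsilon^2}$.

\paragraph{Part (a).}
Let $\hat\xi_t$ be the centered window of the finite system. By Lemma \ref{lemm:crit}, there is $N$, depending only on $f$ and $\nu$, such that $N$ steps of \eqref{eq:dyn} reduce the norm of any centered window by at least half. The update of the window is Lipschitz, uniformly over $\cF_\nu$. So, as long as the sampling errors are smaller than $\varepsilon$,
\[
\|\hat\xi_{j+N}\|\le\tfrac12\|\hat\xi_j\|+C\varepsilon,\qquad \|\hat\xi_{j+i}\|\le C(\|\hat\xi_j\|+\varepsilon)\quad(0\le i<N).
\]
With probability at least $1-4(k+m)e^{-2nM_\varepsilon^2}$, the last $k+m$ errors up to time $t$ are all smaller than $\varepsilon$. On this event, $\|\hat\xi_{t-k}\|\le\sqrt m\,(D+\varepsilon)$. Iterating the display over the remaining $k$ periods proves the claim with $\kappa=2^{-1/N}$.

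\paragraph{Part (b).}
Use the population from the proof of Lemma \ref{lemm:gap}. Its map $T$ is constant near each point of $f(\{0,\delta\}^m)$. Since $f$ is continuous, there is a positive $\varepsilon<\frac12\min(s^*,\delta-s^*)$ such that $T\circ f$ takes values in $\{0,\delta\}$ on the open $\varepsilon$-neighborhood of $\{0,\delta\}^m$ in the maximum norm. Start in this neighborhood. If $|\eta_k|<\varepsilon$ for all $k\le t$, the window remains there through time $t$, and each $\hat S_k$ is at distance at least $\varepsilon$ from $s^*$. A union bound completes the proof. \qed

\end{document}
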